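\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\pos}[1]{\left[#1\right]_+}
\newcommand{\R}{\mathbb{R}}

\title{The Value of Hiding Imperfect Sensors in Infrastructure Networks:\\
An Exact Worst-Case Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized sensing helps a defender only while the realized placement stays secret. We ask
how much this secrecy can be worth in the graph security game of Lin et al., where every
configuration must respect a deployment budget, a server capacity, and a false alarm limit.
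If all sensors detect with the same probability $\rho\in(0,1)$, it is worth at most three
sensor crossings. Every hidden mixed strategy can be replaced by one feasible, fully observed
configuration that raises the attacker's best non-detection probability by a factor of at most
$(1-\rho)^{-3}$, at all targets simultaneously. With $d$ additive resource constraints the
factor is $(1-\rho)^{-d}$. It does not depend on the network and cannot be improved. More
generally, for detection probabilities in any closed subinterval of $(0,1)$, we determine the
exact worst-case observed non-detection probability as a function of the hidden one. The proof
uses topological halving and gives a polynomial time algorithm for fixed $d$. For one target
and a common $\rho$, the algorithm is within a factor $(1-\rho)^{-(d-1)}$ of the best
non-detection probability of a pure configuration, and no polynomial time algorithm does better
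under the exponential time hypothesis. For a common $\rho$ and arbitrary payoffs, we also
obtain approximate Nash equilibria in which the defender does not randomize.
\end{abstract}

\begingroup
\small
\tableofcontents
\endgroup

\section{Introduction}
\label{sec:introduction}

Sensors that protect an infrastructure network draw on several limited resources at once. Lin,
Zhang, Zhang, Chan, and Xue \cite{lin2026} model this situation as a game on a graph. The
defender places imperfect sensors on edges subject to limits on deployment cost, server load,
and false alarms, and the attacker routes toward targets. In their pure Stackelberg game the
attacker sees the sensors. In their mixed games it knows only the distribution from which the
configuration is drawn.

Keeping the draw secret may be difficult, since active sensors emit signals and schedules can
leak. We therefore ask \emph{how much the defender can lose by giving up secrecy altogether}.
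In the weighted zero-sum case, \cite{lin2026} relates the defender's gain from randomization to
the attacker's loss, but does not bound either. One might expect the gain to grow with the
network, because an informed attacker can exploit its knowledge at every junction. We show
that, for sensors of equal quality, the worst case depends on the number of resource
constraints and not on the size of the network.

Randomized inspection of routes goes back to network interdiction games \cite{washburn1995} and
is usually computed by strategy generation \cite{jain2011,cerny2024}. Pure and mixed commitment
have been compared in other classes of games \cite{letchford2014}, and partial leakage of a
realized schedule has been studied for target security games \cite{xu2015}. Defending against
an informed attacker is a form of shortest path interdiction \cite{fulkerson1977,israeli2002}.
With one target, one budget, and equal sensors, it amounts to buying disjoint cuts, which can
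be done in polynomial time \cite{fulkerson1968,wagner1990}. The case $d=1$ of our rounding
theorem is the level set argument from that classical theory. With two budgets, even
approximating a single cut is tied to the densest subgraph problem \cite{chestnut2017}. We know
of no earlier comparison of observed and hidden route defenses that is independent of the
network and respects several budgets exactly.

Our argument slices a hidden defense into a long sequence of cuts and repeatedly discards about
half of them. Each round halves the use of all $d$ resources and doubles the spacing between the
remaining cuts. The losses form a geometric series with sum below $d$. The selection tools are
borrowed. One round uses the Hobby--Rice theorem \cite{hobby1965} and is a weighted form of fair
representation by independent sets \cite{aharoni2017}. Iterated halving is familiar from
discrepancy theory \cite{lovasz1986}, and the existence of the final selection can also be
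deduced from the theorem of Alon, Drewnowski, and {\L}uczak on stable Kneser hypergraphs
\cite{alon2009}. Topological splitting has been used for matchings under several budgets
\cite{grandoni2014}. What we add is the resulting guarantee for networks, its polynomial time
implementation, and two matching lower bounds.

Our results are stated for $d$ additive resources. The model of \cite{lin2026} has $d=3$.
\begin{enumerate}[leftmargin=2.2em,itemsep=0.25em]
    \item We round any mixed strategy to one feasible configuration. If every route to a vertex
    meets at least $\Lambda$ sensors in expectation, then every route to it meets at least
    $\lfloor\Lambda\rfloor-d+1$ sensors after rounding. This holds at all vertices
    simultaneously (Theorem~\ref{thm:rounding}).

    \item Suppose the detection probabilities lie in $[\rho_-,\rho_+]\subset(0,1)$. If a hidden
    defense holds the attacker's non-detection probability at a target to $v$, an observed one
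    holds it to
    \[
      (1-\rho_-)^{\max\{0,\ \lfloor \log v/\log(1-\rho_+)\rfloor-d+1\}}.
    \]
    This value is attained for every $v$ (Theorem~\ref{thm:exact}). For a common detection
    probability $\rho$, the supremum of the ratio is $(1-\rho)^{-d}$. It is infinite whenever
    $\rho_-<\rho_+$.

    \item For fixed $d$, one target, and a common $\rho\in(0,1)$, we approximate the best pure
    non-detection probability within $(1-\rho)^{-(d-1)}$ in polynomial time. This factor is
    optimal under the exponential time hypothesis (Theorems~\ref{thm:algorithm}
    and~\ref{thm:hardness}). The local search of \cite{lin2026} has no approximation guarantee.

    \item For fixed $d$, a common $\rho\in(0,1)$, and arbitrary targets and payoffs, we compute
    one configuration that approximately replaces the defender's strategy in every mixed Nash
    equilibrium. If payoffs are weighted zero sum at each target, this gives a sharp bound on
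    the Stackelberg gain from randomization (Theorem~\ref{thm:equilibria}).
\end{enumerate}

Section~\ref{sec:model} recalls the game, and Section~\ref{sec:rounding} proves the rounding
theorem. Sections~\ref{sec:value}--\ref{sec:relations} apply it to the value of hiding, to pure
optimization, and to equilibria. The two lower bound constructions appear in the appendices.

\section{System Model and Player Strategies}
\label{sec:model}

We use the game of \cite{lin2026} and write its resource limits in vector form. Inequalities
between vectors are componentwise, and $\pos{y}=\max\{y,0\}$.

\subsection{Network and Defender Strategies}
\label{subsec:defender}

The network is an undirected graph $G=(\mathcal V,\mathcal E)$ with $n$ vertices and disjoint
sets $\mathcal S$ of sources and $\mathcal T$ of targets. Every target is reachable from
$\mathcal S$, and we delete all unreachable vertices. Each edge $e$ has a finite, possibly
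empty set $\mathcal H_e$ of sensing actions, and $\mathcal H$ is the disjoint union of these
sets. Action $h$ has a detection probability $\rho_h$ and a usage vector
$\mathbf c_h\in\R_{\ge0}^d$, where $d\ge1$.

A configuration is a set $z\subseteq\mathcal H$ with at most one action on each edge. Its usage
is $\mathbf c(z)=\sum_{h\in z}\mathbf c_h$. Given budgets $\mathbf B\in\R_{\ge0}^d$, the set
$\mathcal X$ of feasible configurations consists of those with $\mathbf c(z)\le\mathbf B$. A
mixed strategy is a distribution $\sigma\in\Delta(\mathcal X)$.

In \cite{lin2026}, the first two resources are deployment cost and server load. The third
constraint is the false alarm limit
$1-\prod_{h\in z}(1-p_h^{\mathrm{fa}})\le\bar P_{\mathrm{fa}}$. It is vacuous when
$\bar P_{\mathrm{fa}}=1$. Otherwise, after deleting the unusable actions with
$p_h^{\mathrm{fa}}=1$, it is equivalent to
\begin{equation}
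 \sum_{h\in z}-\log(1-p_h^{\mathrm{fa}})\le-\log(1-\bar P_{\mathrm{fa}}).
 \label{eq:false-alarm}
\end{equation}
Thus our upper bounds apply to that model with $d=3$. Our lower bounds for $d=3$ use positive
integer budgets and only $0$ or $1$ units of the third resource per action. They are realized
in that model by offloading every action, giving each unit of the third resource a false alarm
probability $p\in(0,1)$, and setting $\bar P_{\mathrm{fa}}=1-(1-p)^{B_3}$.

For algorithmic statements the input is rational, and we may assume that usages and budgets are
integers. Only \eqref{eq:false-alarm} needs justification. Let $Y$ be the product of the
denominators of $\bar P_{\mathrm{fa}}$ and all $p_h^{\mathrm{fa}}$. A configuration that
violates the false alarm limit does so by at least $1/Y$. It then violates
\eqref{eq:false-alarm} by at least $1/Y$, because $\log$ has slope at least one on $(0,1]$.
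Round each term on the left down to a nonnegative rational and round the right side up, each
with error at most $1/(2Y(|\mathcal H|+1))$. This takes polynomial time and leaves $\mathcal X$
unchanged. Then clear denominators.

\subsection{Routes, Exposure, and Depth}

A route is a simple path from a source to a target, and $\mathcal R_t$ is the set of routes
ending at $t$. The non-detection probability $q_r(z)$ is the product of $1-\rho_h$ over the
actions $h\in z$ on edges of $r$. The \emph{exposure} of $t$ under $\sigma$ is
\begin{equation}
 Q_t(\sigma)=\max_{r\in\mathcal R_t}\ \mathbb E_{z\sim\sigma}\,q_r(z).
 \label{eq:exposure}
\end{equation}
We identify a configuration with the distribution concentrated on it. Thus $Q_t(\sigma)$
describes an attacker who does not see the draw, whereas $Q_t(z)$ describes one who knows every
sensor. The \emph{depth} $D_v(z)$ of a vertex $v$ is the least number of sensed edges on a path
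from $\mathcal S$ to $v$.

\subsection{Utility Functions}

An attacker action $a$ is a possibly empty set of routes with at most one route to each target.
An undetected attack on $t$ pays $U_A^u(t)>0$ to the attacker and $U_D^u(t)<0$ to the defender.
A detected attack pays $U_A^d(t)<0$ and $U_D^d(t)>0$. Put $\Delta_A(t)=U_A^u(t)-U_A^d(t)$ and
$\Delta_D(t)=U_D^d(t)-U_D^u(t)$. A route $r\in\mathcal R_t$ then yields
\begin{equation}
 U_A(z,r)=U_A^d(t)+\Delta_A(t)q_r(z),
 \qquad
 U_D(z,r)=U_D^d(t)-\Delta_D(t)q_r(z).
 \label{eq:utilities}
\end{equation}
Utilities add over the routes of $a$ and extend to mixed strategies by expectation. They are
needed only in Section~\ref{sec:relations}.

\section{Rounding a Mixed Defense under Several Budgets}
\label{sec:rounding}

A \emph{fractional deployment} is a vector $x\in\R_{\ge0}^{\mathcal H}$ satisfying
\begin{equation}
 x_e:=\sum_{h\in\mathcal H_e}x_h\le1\quad\forall e\in\mathcal E,
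 \qquad
 \sum_{h\in\mathcal H}x_h\mathbf c_h\le\mathbf B.
 \label{eq:fractional}
\end{equation}
Let $\pi_x(v)$ be the distance from $\mathcal S$ to $v$ under the edge lengths $x_e$, so that
$0\le\pi_x(v)\le n-1$. The marginals $x_h=\Pr_{z\sim\sigma}[h\in z]$ of a mixed strategy form a
fractional deployment. In that case, $\pi_x(v)$ is the least expected number of sensors on a
path to $v$.

\begin{theorem}
\label{thm:rounding}
For every fractional deployment $x$, there is a configuration $z\in\mathcal X$ such that
\begin{equation}
 D_v(z)\ge\lfloor\pi_x(v)\rfloor-d+1,
 \qquad\forall v\in\mathcal V.
 \label{eq:rounding}
\end{equation}
For fixed $d$ and rational $x$, such a configuration can be computed in polynomial time.
\end{theorem}

Detection probabilities play no role in this statement. Its proof occupies the rest of the
section.

\subsection{Layers of a Fractional Deployment}

For an edge $e=\{u,v\}$ with $\pi_x(u)\le\pi_x(v)$, let $I_e=(\pi_x(u),\pi_x(v)]$. The triangle
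inequality gives $|I_e|\le x_e\le1$. We may therefore partition $I_e$ into possibly empty
intervals $I_h$, $h\in\mathcal H_e$, each open on the left and closed on the right, with
$|I_h|\le x_h$. The \emph{layer} at threshold $\tau\in(0,n]$ is
\[
 Z(\tau)=\{h\in\mathcal H:\tau\in I_h\}.
\]

\begin{lemma}
\label{lem:layers}
Let $T\subset(0,n]$ be a set whose elements differ pairwise by at least one. Then
$z=\bigcup_{\tau\in T}Z(\tau)$ is a configuration,
$\mathbf c(z)=\sum_{\tau\in T}\mathbf c(Z(\tau))$, and $D_v(z)\ge|T\cap(0,\pi_x(v)]|$ for every
vertex $v$.
\end{lemma}
\begin{proof}
Each $I_e$ is half open and has length at most one, so it contains at most one element of $T$.
That element lies in exactly one $I_h$ with $h\in\mathcal H_e$. Hence $z$ has at most one action
per edge, and different layers use different edges. This proves the first two claims.

Let $\tau\in T\cap(0,\pi_x(v)]$. Along any path from $\mathcal S$ to $v$, the function $\pi_x$
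starts at zero and ends at a value of at least $\tau$. Some edge $e$ of the path therefore has
$\tau\in I_e$ and is sensed. Different thresholds give different edges.
\end{proof}

We have $\int_0^n\mathbf c(Z(\tau))\,d\tau\le\mathbf B$. When $d=1$, some progression
$\{\tau,\tau+1,\ldots,\tau+n-1\}$ with $\tau\in(0,1]$ is therefore affordable. This fails for
$d=2$. Suppose layers use only the first resource in the first half of each unit interval and
only the second resource in the second half. Then every progression can overspend one budget by
a factor of two, and repairing it by deletion loses half the depth. The thresholds must instead
change phase at a few well chosen places.

\subsection{Halving All Resources Simultaneously}

A \emph{pattern} on the positions $1,\ldots,N$ is a set obtained as follows. Choose $b\le d$
positions, called breaks. They divide the other positions into $b+1$ possibly empty segments.
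Assign a parity to each segment, and keep the positions of that parity in it. Breaks are never
kept, so a pattern contains no two consecutive positions.

We use the Hobby--Rice theorem \cite{hobby1965}, a consequence of the Borsuk--Ulam theorem. It
states that, for integrable real functions $f_1,\ldots,f_d$ on an interval, there is a step
function $\xi$ with values in $\{-1,1\}$ and at most $d$ sign changes such that
$\int\xi f_j=0$ for every $j$.

\begin{lemma}
\label{lem:halving}
For any $\mathbf a_1,\ldots,\mathbf a_N\in\R_{\ge0}^d$, there is a pattern $J$ with
\begin{equation}
 |J|\ge\frac{N-d}{2},
 \qquad
 \sum_{i\in J}\mathbf a_i\le\frac12\sum_{i=1}^N\mathbf a_i.
 \label{eq:halving}
\end{equation}
\end{lemma}
\begin{proof}
The case $N=0$ is trivial. Otherwise, apply the Hobby--Rice theorem on $(0,N)$ to the $d$
coordinates of $y\mapsto(-1)^{\lceil y\rceil}\mathbf a_{\lceil y\rceil}$, and let
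\[
 Y^{\pm}=\{y\in(0,N):\xi(y)(-1)^{\lceil y\rceil}=\pm1\}.
\]
The integrals of $\mathbf a_{\lceil y\rceil}$ over $Y^+$ and $Y^-$ are equal, so each is
$\frac12\sum_i\mathbf a_i$.

Declare $\lceil y\rceil$ a break for every point $y$ at which $\xi$ changes sign. If positions
$i,\ldots,i'$ form a segment, then $\xi$ is constant on $(i-1,i')$. The intervals
$(i-1,i),\ldots,(i'-1,i')$ therefore lie alternately in $Y^+$ and $Y^-$. Let $J^\pm$ consist of
the positions $i$ that are not breaks and satisfy $(i-1,i)\subseteq Y^\pm$. Both sets are
patterns, and both satisfy the second inequality in \eqref{eq:halving} because the vectors are
nonnegative. Together they contain at least $N-d$ positions, so the larger one also satisfies
the first.
\end{proof}

\subsection{Iteration and Runtime}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Let $\mathbf C=\sum_{h\in\mathcal H}\mathbf c_h$. Choose an integer $k\ge0$ so large that every
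configuration with $\mathbf c(z)\le\mathbf B+2^{-k}\mathbf C$ is feasible. Such a $k$ exists
because there are finitely many configurations. For integer data, it suffices that $2^k$ exceed
every coordinate of $\mathbf C$.

\paragraph{Construction.}
Start with $T_0=\{i2^{-k}:1\le i\le n2^k\}$. Each $I_h$ contains at most $2^kx_h+1$ of these
thresholds, so
\[
 \sum_{\tau\in T_0}\mathbf c(Z(\tau))\le2^k\mathbf B+\mathbf C.
\]
For $j=0,\ldots,k-1$, list $T_j$ in increasing order and apply Lemma~\ref{lem:halving} to the
vectors $\mathbf c(Z(\tau))$, $\tau\in T_j$. Let $T_{j+1}$ consist of the thresholds selected by
the pattern.

\paragraph{Feasibility.}
A pattern never keeps two consecutive entries. By induction, the elements of $T_j$ differ
pairwise by at least $2^{j-k}$. Lemma~\ref{lem:layers} therefore applies to $T_k$ and gives a
configuration $z$. Each round at least halves the total usage, so
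$\mathbf c(z)\le\mathbf B+2^{-k}\mathbf C$. By the choice of $k$, we have $z\in\mathcal X$.

\paragraph{Depth.}
The size bound in \eqref{eq:halving} reads $|T_{j+1}|+d\ge(|T_j|+d)/2$. Hence
\[
 |T_k|+d\ge2^{-k}(n2^k+d)>n,
\]
and integrality gives $|T_k|\ge n-d+1$. Fix a vertex $v$ and put
$\ell=\lfloor\pi_x(v)\rfloor$. The interval $(\ell,n]$ contains at most $n-\ell$ elements of
$T_k$, because they differ by at least one. At least $\ell-d+1$ elements therefore lie in
$(0,\ell]$, and Lemma~\ref{lem:layers} gives \eqref{eq:rounding}.

\paragraph{Runtime.}
The number $k$ of rounds is polynomial in the input length, but $T_j$ may be exponentially
large. The endpoints of the intervals $I_h$ divide $(0,n]$ into at most $2|\mathcal H|+1$ half
open intervals on which $Z(\tau)$ is constant. Call the entries of $T_j$ in one such interval a
\emph{run}. We store only the length of each run, in binary. Given the breaks and parities of a
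pattern, these lengths determine how many entries it keeps from each run. Those counts
determine both sides of \eqref{eq:halving} and are the run lengths for the next round. The final
run lengths determine $z$.

It remains to find a suitable pattern. Suppose $p$ is a break, $p-2$ lies in the same run, and
neither $p-1$ nor $p-2$ is a break. Move the break to $p-2$ and retain all parities. The segment
on its left loses $\{p-2,p-1\}$, and the segment on its right gains $\{p-1,p\}$. Each pair has
exactly one position of each parity, so the number of entries kept from every run is unchanged.
When no such move remains, each break is among the first two positions of its run or follows
another break of that run at distance at most two. Every break is then among the first $2d$
positions of its run.

Thus some pattern satisfying \eqref{eq:halving} has all its breaks in a known set of at most
$2d(2|\mathcal H|+1)$ positions. For fixed $d$, there are $O((|\mathcal H|+1)^d)$ such patterns,
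and we test them all.
\end{proof}

\section{Observed versus Hidden Configurations}
\label{sec:value}

We now translate depth into exposure. Fix $0<\rho_-\le\rho_+<1$, and let $\alpha=1-\rho_-$ and
$\beta=1-\rho_+$ be the largest and smallest miss probabilities. For $v\in(0,1]$, define
\begin{equation}
 W(v)=\alpha^{\pos{\lfloor\log v/\log\beta\rfloor-d+1}}.
 \label{eq:curve}
\end{equation}

\subsection{The Exact Worst Case}

\begin{theorem}
\label{thm:exact}
For every $d\ge1$, the following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
    \item Suppose all detection probabilities lie in $[\rho_-,\rho_+]$. For every
    $\sigma\in\Delta(\mathcal X)$, there is $z\in\mathcal X$ with $Q_t(z)\le W(Q_t(\sigma))$
    for all $t\in\mathcal T$.
    \item For every $v\in(0,1]$, there is a series-parallel instance with one source, one target
    $t$, and detection probabilities in $\{\rho_-,\rho_+\}$ such that
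    \[
     \min_{\sigma\in\Delta(\mathcal X)}Q_t(\sigma)\le v,
     \qquad
     \min_{z\in\mathcal X}Q_t(z)=W(v).
    \]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $x$ be the marginals of $\sigma$, and let $z$ be given by
Theorem~\ref{thm:rounding}. Fix $t$ and a route $r\in\mathcal R_t$ of length $\pi_x(t)$. The
number $N_r$ of sensed edges on $r$ under a draw from $\sigma$ has mean $\pi_x(t)$. Jensen's
inequality gives
\begin{equation}
 Q_t(\sigma)\ge\mathbb E\,\beta^{N_r}\ge\beta^{\pi_x(t)}.
 \label{eq:jensen}
\end{equation}
Hence $\pi_x(t)\ge\log Q_t(\sigma)/\log\beta$. Every sensor misses with probability at most
$\alpha$, so $Q_t(z)\le\alpha^{D_t(z)}$. Now use \eqref{eq:rounding} and $D_t(z)\ge0$.

Part (ii) is proved in Appendix~\ref{app:tight}. In its instances, each resource falls just
short of paying for one more complete cut.
\end{proof}

The proof of (i) uses only the marginals of $\sigma$. It therefore also covers distributions
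that satisfy the additive constraints only in expectation.

\subsection{Equal Detection Probabilities}

\begin{corollary}
\label{cor:equal}
Suppose every action detects with the same probability $\rho\in(0,1)$. For every
$\sigma\in\Delta(\mathcal X)$, there is $z\in\mathcal X$ such that
\begin{equation}
 Q_t(z)\le(1-\rho)^{-d}\,Q_t(\sigma),
 \qquad\forall t\in\mathcal T.
 \label{eq:equal}
\end{equation}
No smaller factor holds for all instances, even with one target.
\end{corollary}
\begin{proof}
Here $\alpha=\beta$. If $\ell=\lfloor\log v/\log\alpha\rfloor$, then $v>\alpha^{\ell+1}$, so
$W(v)\le\alpha^{\ell-d+1}<\alpha^{-d}v$. Conversely, $W(v)=1$ for every $v>\alpha^d$. Apply
Theorem~\ref{thm:exact}(ii) and let $v$ decrease to $\alpha^d$.
\end{proof}

For example, take $\rho=0.1$ and the three limits of \cite{lin2026}. Giving up secrecy then need
not multiply any target's exposure by more than $1.38$, however large the network and however
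small the hidden exposure.

\subsection{Unequal Detection Probabilities}

In general, \eqref{eq:curve} gives $W(v)\le\alpha^{-d}v^{\log\alpha/\log\beta}$. If
$\rho_-<\rho_+$, then $W(\beta^\ell)/\beta^\ell=\alpha^{1-d}(\alpha/\beta)^\ell$ for
$\ell\ge d$, which is unbounded. By Theorem~\ref{thm:exact}(ii), any two distinct sensor
qualities can therefore make secrecy worth an arbitrarily large factor.

The instances that show this have edges on which only a strong sensor is offered. The factor
stays bounded if strength can be bought in equal steps at nondecreasing marginal cost.

\begin{proposition}
\label{prop:tiers}
Fix $\rho\in(0,1)$. Suppose the actions on each edge $e$ form tiers $1,\ldots,K_e$, where tier
$i$ misses with probability $(1-\rho)^i$ and has usage $\mathbf c_{e,i}$. Put
$\mathbf c_{e,0}=\mathbf 0$, and suppose $\mathbf c_{e,i}-\mathbf c_{e,i-1}$ is nondecreasing in
$i$. Then every mixed strategy $\sigma$ admits $z\in\mathcal X$ satisfying \eqref{eq:equal}.
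\end{proposition}
\begin{proof}
Replace each edge with $K_e\ge1$ by a path of $K_e$ edges. Give the $i$th edge one action with
detection probability $\rho$ and usage $\mathbf c_{e,i}-\mathbf c_{e,i-1}\ge\mathbf 0$. Tier $i$
corresponds to sensing the first $i$ edges, with the same usage and miss probability. This
transfers $\sigma$ to the new graph, where Corollary~\ref{cor:equal} applies. Conversely, any
$i$ sensed edges of the path use at least $\mathbf c_{e,i}$. Replacing them by tier $i$
preserves feasibility and all exposures.
\end{proof}

\section{Optimization over Pure Configurations}
\label{sec:optimization}

From now on, all actions have the same detection probability $\rho\in(0,1)$, and
$\alpha=1-\rho$. Then $Q_t(z)=\alpha^{D_t(z)}$. Theorem~\ref{thm:rounding} needs only a
fractional deployment, so we can apply it without solving the mixed game.

\subsection{An Approximation Algorithm}

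Let $\mathcal P$ be the polytope of pairs $(x,\pi)$ in which $x$ satisfies
\eqref{eq:fractional} and $\pi\in\R_{\ge0}^{\mathcal V}$ satisfies
\[
 \pi_s=0\quad\forall s\in\mathcal S,
 \qquad
 |\pi_u-\pi_v|\le x_e\quad\forall e=\{u,v\}\in\mathcal E.
\]
Every such pair has $\pi_v\le\pi_x(v)$, and $(x,\pi_x)\in\mathcal P$ for every fractional
deployment $x$.

\begin{theorem}
\label{thm:algorithm}
For fixed $d$, one target $t$, and a common detection probability $\rho\in(0,1)$, one can
compute in polynomial time a configuration $z\in\mathcal X$ with
\[
 Q_t(z)\le\alpha^{-(d-1)}\min_{z'\in\mathcal X}Q_t(z'),
 \qquad
 Q_t(z)\le\alpha^{-d}\min_{\sigma\in\Delta(\mathcal X)}Q_t(\sigma).
\]
\end{theorem}
\begin{proof}
Maximize $\pi_t$ over $\mathcal P$, and let $\Lambda$ be the optimum. Rounding an optimal $x$
gives $D_t(z)\ge\lfloor\Lambda\rfloor-d+1$. The indicator vector of any $z'\in\mathcal X$ is a
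fractional deployment, so the integer $D_t(z')$ is at most $\lfloor\Lambda\rfloor$. This gives
the first bound. The second follows from $D_t(z)>\Lambda-d$ and from \eqref{eq:jensen}, which
gives $Q_t(\sigma)\ge\alpha^\Lambda$ for every $\sigma$.
\end{proof}

\subsection{Matching Computational Hardness}

The second factor in Theorem~\ref{thm:algorithm} is optimal by Corollary~\ref{cor:equal}. The
first is optimal for a computational reason. The exponential time hypothesis (ETH) asserts that,
for some $\delta>0$, 3-SAT on $N$ variables cannot be solved in time $O(2^{\delta N})$.

\begin{theorem}
\label{thm:hardness}
Fix $d\ge2$ and a rational $\rho\in(0,1)$, and consider instances with one source, one target
$t$, and common detection probability $\rho$. Assuming ETH, no polynomial time algorithm
distinguishes $\min_{z\in\mathcal X}Q_t(z)\le\alpha^{d-1}$ from
$\min_{z\in\mathcal X}Q_t(z)=1$. In particular, none approximates this minimum within a factor
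smaller than $\alpha^{-(d-1)}$.
\end{theorem}
\begin{proof}
The reduction, from \textsc{Densest $k$-Subgraph}, is given in Appendix~\ref{app:hardness}.
\end{proof}

With the three limits of \cite{lin2026}, an efficient algorithm can thus always come within two
sensor crossings of the best observed defense of a target. Under ETH, it cannot always come
within one.

\section{Relations to Nash and Stackelberg Equilibria}
\label{sec:relations}

We return to any number of targets and to the payoffs in \eqref{eq:utilities}. Define
\[
 \lambda_t=\frac{\Delta_D(t)}{\Delta_A(t)},
 \qquad
 \theta_t=\frac{-U_A^d(t)}{\Delta_A(t)},
 \qquad
 \widetilde U(z,a)=\sum_{t\in\mathcal T}\ \sum_{r\in a\cap\mathcal R_t}\lambda_tU_A(z,r).
\]
The attacker chooses a route or abstains separately at each target, so
\begin{equation}
 \Phi(\sigma):=\max_a\widetilde U(\sigma,a)
 =\sum_{t\in\mathcal T}\Delta_D(t)\pos{Q_t(\sigma)-\theta_t}.
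 \label{eq:phi}
\end{equation}
Let $\Phi^\star=\min_{\sigma\in\Delta(\mathcal X)}\Phi(\sigma)$.

\subsection{Saddle Points without a Common Payoff Ratio}

For attacks on several routes, \cite[Section~6]{lin2026} obtains a saddle point description of
Nash equilibria when all $\lambda_t$ coincide. Weighting each target separately removes this
assumption. Such rescalings are standard for strategically zero-sum games
\cite{moulin1978,korzhyk2011}.

\begin{lemma}
\label{lem:saddle}
A pair $(\sigma,\mu)$ of mixed strategies is a Nash equilibrium if and only if it is a saddle
point of $\widetilde U$, with the defender minimizing and the attacker maximizing.
\end{lemma}
\begin{proof}
An action maximizes $U_A(\sigma,\cdot)$ exactly when its choice at every target is optimal for
that target. Positive weights do not change these choices, so $U_A$ and $\widetilde U$ give the
attacker the same best responses. For $r\in\mathcal R_t$, equation \eqref{eq:utilities} gives
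$U_D(z,r)+\lambda_tU_A(z,r)=U_D^d(t)+\lambda_tU_A^d(t)$. Thus $U_D(z,a)+\widetilde U(z,a)$ does
not depend on $z$, and maximizing $U_D(\cdot,\mu)$ is the same as minimizing
$\widetilde U(\cdot,\mu)$.
\end{proof}

\subsection{Replacing the Defender's Mixture by One Configuration}

\begin{theorem}
\label{thm:equilibria}
Suppose all actions have detection probability $\rho\in(0,1)$, and let
\[
 \epsilon=\bigl(1-(1-\rho)^d\bigr)\sum_{t\in\mathcal T}\Delta_D(t)
 \le d\rho\sum_{t\in\mathcal T}\Delta_D(t).
\]
There is a configuration $z\in\mathcal X$, computable in polynomial time for fixed $d$, with the
following properties.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
    \item Let $(\sigma,\mu)$ be any mixed Nash equilibrium. At $(z,\mu)$, a unilateral deviation
    gains the defender at most $\epsilon$ and the attacker at most $\epsilon/\min_t\lambda_t$.
    \item Suppose also that $U_D^u(t)=-\lambda_tU_A^u(t)$ and $U_D^d(t)=-\lambda_tU_A^d(t)$ for
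    all $t$. Under any tie-breaking rule, committing openly to $z$ gives the defender at least
    its optimal mixed Stackelberg payoff minus $\epsilon$. The coefficient $1-(1-\rho)^d$ cannot
    be reduced in this statement.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi$ be the piecewise linear function on $[0,n]$ that interpolates $\psi(i)=\alpha^i$ at
the integers. It is convex and decreasing. Minimizing
\begin{equation}
 \sum_{t\in\mathcal T}\Delta_D(t)\pos{\psi(\pi_t)-\theta_t}
 \label{eq:lp}
\end{equation}
over $\mathcal P$ is therefore a linear program of polynomial size. If $x$ is the marginal
vector of a mixed strategy $\sigma$, the argument for \eqref{eq:jensen} gives
$Q_t(\sigma)\ge\mathbb E\,\psi(N_r)\ge\psi(\pi_x(t))$. The optimum of \eqref{eq:lp} is thus at
most $\Phi^\star$.

Take an optimal $(x,\pi)$ and round $x$ to $z$ by Theorem~\ref{thm:rounding}. Then
\[
 \alpha^dQ_t(z)\le\alpha^{\lfloor\pi_t\rfloor+1}\le\psi(\pi_t),
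\]
so $Q_t(z)-\psi(\pi_t)\le(1-\alpha^d)Q_t(z)\le1-\alpha^d$. Comparing \eqref{eq:phi} with
\eqref{eq:lp} gives
\begin{equation}
 \Phi(z)\le\Phi^\star+\epsilon.
 \label{eq:near-minimax}
\end{equation}

For (i), Lemma~\ref{lem:saddle} gives $\widetilde U(z',\mu)\ge\Phi^\star$ for all
$z'\in\mathcal X$. The defender's gain from switching to $z'$ is
\[
 \widetilde U(z,\mu)-\widetilde U(z',\mu)\le\Phi(z)-\Phi^\star\le\epsilon.
\]
Let $g_t\ge0$ be the attacker's best utility from target $t$ against $z$, minus its expected
utility from $t$ under $\mu$. Its largest gain from a deviation is $\sum_tg_t$. The claim
follows from
\[
 \sum_t\lambda_tg_t=\Phi(z)-\widetilde U(z,\mu)\le\epsilon.
\]

For (ii), the payoff assumption gives $U_D=-\widetilde U$. Every attacker best response to
$\sigma$ maximizes $\widetilde U(\sigma,\cdot)$ and so leaves the defender $-\Phi(\sigma)$. The
bound is now \eqref{eq:near-minimax}. For sharpness, use Theorem~\ref{thm:exact}(ii) with
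$v>\alpha^d$, and choose zero-sum payoffs with $\theta_t=\alpha^d$. Every pure configuration has
exposure one, while some mixture has exposure at most $v$. The gain from randomization is at
least $(1-v)\Delta_D(t)$, which tends to $\epsilon$ as $v$ decreases to $\alpha^d$.
\end{proof}

Part (ii) needs an assumption on payoffs. In the same instance with $v<1$, choose
$\theta_t\in(v,1)$, $U_D^u(t)=-1$, and $U_D^d(t)=1$. The hidden defense deters the attack and
earns zero, whereas every observed defense earns $-1$, however small $\rho$ is. A small change
in exposure can still matter greatly when it decides whether an attack takes place.

\section{Conclusion}
\label{sec:conclusion}

We determined the worst-case increase in exposure when a defender with imperfect sensors reveals
its configuration. With a common detection probability, the loss is one sensor crossing per
resource constraint, regardless of the network and the number of targets. With unequal
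probabilities, it is given exactly by \eqref{eq:curve} and can be an unbounded factor. For a
fixed number of resources, a common detection probability, and one target, the same rounding
gives the best approximation of the pure optimum that is possible in polynomial time under ETH.

Our algorithm is exponential in $d$ because it enumerates breaks. We do not know whether
\eqref{eq:rounding} can be achieved in polynomial time when $d$ is part of the input, as it would
be in a network with many edge servers.

\appendix

\section{Proof of Theorem~\ref{thm:exact}(ii)}
\label{app:tight}

The construction uses chains of stages with bypasses, which resemble integrality gap examples
for length-bounded cuts \cite{baier2010}.

\begin{proof}
Let $\ell=\lfloor\log v/\log\beta\rfloor$ and $L=\pos{\ell-d+1}$. Then $W(v)=\alpha^L$ and
$\beta^{L+d}\le\beta^{\ell+1}<v$. Choose an integer $M\ge2$ such that
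\begin{equation}
 \left(\beta+\frac1{M\rho_-}\right)^{L+d}\le v.
 \label{eq:choice-M}
\end{equation}

\paragraph{Construction.}
A \emph{stage of type $j$} consists of $M+1$ internally disjoint paths of length two, called
branches, between two terminals. Only the first edge of a branch supports sensing, and it has
one action. On one branch, the \emph{bypass}, the action has detection probability $\rho_-$ and
uses no resources. On each of the $M$ \emph{guarded} branches, it has detection probability
$\rho_+$ and uses one unit of resource $j$.

A \emph{block of type $j$} consists of $M$ stages of type $j$ in series. Put $k_1=L+1$ and
$k_j=1$ for $2\le j\le d$. Connect $k_j$ blocks of each type $j$ in one series from the source
to the target $t$, giving $L+d$ blocks in all. Set $B_j=k_jM-1$. A route chooses one branch in
every stage.

\paragraph{Observed configurations.}
Call a stage \emph{closed} if all its guarded branches are sensed. A feasible configuration
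closes at most $k_j-1$ stages of type $j$, and hence at most $L$ stages in total. The attacker
can take the bypass in each closed stage and an unsensed guarded branch in every other stage.
Thus $Q_t(z)\ge\alpha^L$. Equality holds when the defender closes $L$ stages of type $1$ and
senses their bypasses.

\paragraph{A hidden defense.}
Sense every bypass. Independently in each block, choose a uniformly random stage and a uniformly
random guarded branch of that stage, and sense the other $M-1$ guarded branches of the stage.
Every realization uses $k_j(M-1)\le B_j$ units of resource $j$ and is feasible.

Fix a route and a block, and suppose the route takes $i$ bypasses in that block. With
probability at least $1-(i+1)/M$, it uses a sensed guarded branch in the chosen stage. Its
expected probability of crossing the block undetected is therefore at most
\[
 \alpha^i\left(\beta+\frac{i+1}{M}\right)\le\beta+\frac1{M\rho_-},
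\]
where we used $(i+1)\alpha^i\le1+\alpha+\cdots+\alpha^i\le1/\rho_-$. The blocks are independent,
so \eqref{eq:choice-M} gives $Q_t(\sigma)\le v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:hardness}}
\label{app:hardness}

For a graph $\Gamma=(V_\Gamma,E_\Gamma)$ and $U\subseteq V_\Gamma$, let $E_\Gamma(U)$ be the set
of edges inside $U$ and $\delta_\Gamma(U)$ the set of edges leaving it. The density of $U$ is
$|E_\Gamma(U)|/\binom{|U|}2$.

We use the following theorem of Manurangsi \cite{manurangsi2017}. There is a constant $c>0$ such
that, assuming ETH, no polynomial time algorithm, given a graph $\Gamma$ on $N$ vertices and an
integer $k\le N$, distinguishes the case that $\Gamma$ has a $k$-clique from the case that every
set of $k$ vertices has density at most $N^{-1/(\log\log N)^c}$.

The link between budgeted cuts and dense subgraphs is due to Chestnut and Zenklusen
\cite{chestnut2017}, and a similar degree count appears in \cite[Appendix~A]{lin2026}. Here
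$d-1$ copies of one gadget share the last resource.

\begin{proof}
We may assume that $k\ge2$, that $|E_\Gamma|>\binom k2$, and that $N$ is large enough for
$N^{-1/(\log\log N)^c}<1/(2(d-1)^2)$. In the other cases, the existence of a $k$-clique can be
decided directly.

\paragraph{Construction.}
Create terminals $s_0,\ldots,s_{d-1}$, with source $s_0$ and target $t=s_{d-1}$. For
$j=1,\ldots,d-1$, gadget $j$ contains a copy of $\Gamma$, with every vertex joined to both
$s_{j-1}$ and $s_j$. Each edge has one action, with detection probability $\rho$ and the
following usage:
\begin{itemize}[leftmargin=2.2em,itemsep=0.1em]
    \item an edge $\{s_{j-1},u\}$ uses one unit of resource $d$;
    \item an edge of the copy of $\Gamma$ uses one unit of resource $j$;
    \item an edge $\{u,s_j\}$ uses $\deg_\Gamma(u)$ units of resource $j$.
\end{itemize}
Set $B_j=2|E_\Gamma|-k(k-1)$ for $j<d$, and $B_d=(d-1)k$.

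For $U\subseteq V_\Gamma$, let $F_j(U)$ be the set of edges of gadget $j$ with exactly one end
in $U\cup\{s_j\}$. Sensing $F_j(U)$ uses $|U|$ units of resource $d$. Its usage of resource $j$
is
\begin{equation}
 |\delta_\Gamma(U)|+\sum_{u\notin U}\deg_\Gamma(u)=2|E_\Gamma|-2|E_\Gamma(U)|,
 \label{eq:cut-usage}
\end{equation}
because $\sum_{u\in U}\deg_\Gamma(u)=2|E_\Gamma(U)|+|\delta_\Gamma(U)|$.

\paragraph{A clique gives depth $d-1$.}
If $U$ is a $k$-clique, sense $F_j(U)$ in every gadget. By \eqref{eq:cut-usage}, all budgets are
met with equality. Every route crosses each of these $d-1$ disjoint cuts, so
$Q_t(z)\le\alpha^{d-1}$.

\paragraph{Positive depth gives a dense subgraph.}
Suppose $z\in\mathcal X$ and $Q_t(z)<1$. Every route then meets a sensor, so the sensed edges
separate $s_{j-1}$ from $s_j$ in some gadget $j$. Let $U$ consist of the vertices of its copy of
$\Gamma$ that cannot be reached from $s_{j-1}$ along unsensed edges of the gadget. Every edge of
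$F_j(U)$ is sensed. The budgets and \eqref{eq:cut-usage} give
\[
 |U|\le(d-1)k,
 \qquad
 |E_\Gamma(U)|\ge\binom k2.
\]
In particular, $|U|\ge k$. A uniformly random $k$-subset of $U$ has expected density
\[
 \frac{|E_\Gamma(U)|}{\binom{|U|}2}
 \ge\frac{k(k-1)}{(d-1)^2k^2}
 \ge\frac1{2(d-1)^2}.
\]
This is impossible in the second case of Manurangsi's theorem. In that case, every feasible
configuration therefore has $Q_t(z)=1$.

The construction takes polynomial time, which proves the first claim. An approximation with
factor below $\alpha^{-(d-1)}$ would return a value below one in the first case and the value
one in the second, which proves the second claim.
\end{proof}

\end{document}
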